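# Deep hierarchies and the worst-case resolution limit of the nested stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested stochastic block model was introduced to overcome the resolution limit of community detection. In a network of $N$ nodes, it is expected to separate two isolated modules once they have of order $\ln N$ edges, whatever the rest of the network looks like. We prove that the worst-case threshold is instead $N^{1/2}$, up to logarithmic factors, for global minimizers of the description length of the original model without degree correction. We construct dense networks in which every optimal hierarchy puts two isolated cliques with $N^{1/2}/\ln^{17}N$ edges in the same block. A matching upper bound holds in all networks for two equal-sized isolated modules of average degree at least six. Padding with isolated nodes gives a lower bound of $N^{1/4}/\ln^{17}N$ at bounded average degree. The cause is the depth of the optimal hierarchy. We show that its largest possible value on $N$ nodes and at most $E\ge N$ edges is $\min(N^{1/2},E^{1/3})$, again up to logarithmic factors.

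## I. Introduction

Methods that divide a network into modules by optimizing a global objective often merge small modules, however distinct they are. For modularity, this happens below a scale of $\sqrt E$ edges [1], and the map equation has a milder limit of its own [2]. Statistical inference is affected too. Minimum description length with a flat stochastic block model resolves only about $\sqrt N$ planted blocks in a sparse network [3], and a similar limit has recently been proved for conjugate priors [4].

The standard remedy is Peixoto's nested model [5], in which the edge counts between blocks are described by another block model, recursively. Two calculations in Ref. [5] support its resolution. The first shows that about $N/\ln N$ blocks of a planted partition can be resolved. The second considers two isolated modules next to an *arbitrary* remaining network, and finds that they are separated once they have of order $\ln N$ edges, independently of the density of the remainder. Later work refined the priors [6,7] and confirmed the improvement on examples made of cliques [4,7]. On the other hand, heuristic fits of the nested model to empirical networks often have disconnected blocks [8]. To our knowledge, no superlogarithmic resolution limit has been proved for its global optimum.

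Here we determine the worst case of the second calculation, and find that it is polynomial. That calculation assumes that the two modules have their own branch of the hierarchy. Such a branch must be paid for at every level, and the number of levels is decided by the rest of the network. We show that the rest of the network can force polynomially many levels, and can also make it expensive to join any existing branch early. The modules are then cheapest to describe as noise inside a larger block.

Depth can be forced because the description length depends on the *order* in which groups are merged. A similar dependence appears in the contraction sequences of twin-width [9], although we use no result from that theory. To reach the optimal dependence on $E$, we arrange the order constraints along the depth-robust graphs of Erdős, Graham and Szemerédi [10].

In Sec. II we define the model and state the results. In Sec. III we prove the upper bounds. We then construct networks with deep hierarchies in Sec. IV, use them to merge two cliques in Sec. V, and close with a discussion.

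## II. Hierarchical model

### A. Description length

Networks are simple and undirected. A hierarchy $H$ is a sequence of successively coarser partitions of the nodes, with $B_l$ nonempty *groups* at level $l=0,\dots,L$ and $B_L=1$. Groups at level $0$ are *blocks*. The children of a group are the groups it contains one level below. The children of a block are its nodes, and $B_{-1}=N$. We write $n_R$ for the number of children of $R$.

A *cell* $c=\{R,S\}$ is an unordered pair of groups at the same level, possibly equal. Its *weight* $e_c$ is the number of edges between them. Its *size* $M_c$ is the number of node pairs it contains if $l=0$, and the number of level-$(l-1)$ cells it contains otherwise. The description length of Ref. [5], without degree correction, is $\Sigma=\mathcal S+\mathcal U+\sum_{l=0}^L\mathcal L_l$, where

$$
\mathcal S=\sum_{c\text{ at level }0}\ln\binom{M_c}{e_c},\qquad
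\mathcal U=\sum_{c\text{ at levels}\ge1}f(M_c,e_c),
$$

$$
f(M,e)=\ln\binom{M+e-1}{e}=\sum_{i=1}^{M-1}\ln\Big(1+\frac ei\Big),
$$

$$
\mathcal L_l=\ln\binom{B_l+B_{l-1}-1}{B_{l-1}}+\ln\frac{B_{l-1}!}{\prod_R n_R!}.
$$

We use the exact count in $\mathcal S$, rather than its approximation for large blocks. A hierarchy is *optimal* if it minimizes $\Sigma$. Its *depth* is the first level with a single group. Up to that level, $B_l$ strictly decreases in an optimal hierarchy, since a repeated partition can be dropped.

We use the following elementary facts throughout.

**(F1)** The function $f$ is nondecreasing in both arguments, and is concave and subadditive in $e$. It is at most $(M-1)\ln(1+e)$ and at most $e\ln M$. Both $f(M,e)$ and $\ln\binom Me$ are superadditive in the pair $(M,e)$.

**(F2)** For $M'\ge M$ we have $\ln\binom{M'}e-\ln\binom Me\ge e\ln(M'/M)$. If $e\ge1$, also $f(M',e)-f(M,e)\ge\ln(M'/M)$.

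**(F3)** Deleting nodes, together with their edges and any emptied groups, increases no term of $\Sigma$. Adding one child at level $l$, in an old or a new group, raises $\mathcal L_l$ by $O(\ln N)$. Also $\ln B_l!\le\mathcal L_l\le3B_{l-1}\ln B_{l-1}$.

**(F4)** Suppose that some children of a group $V$ are deleted and $i\ge1$ are kept. Let $\{s\}$ be another group at the same level, where $s$ is adjacent to $y$ kept children and to no deleted one. Then the cost of $\{V,\{s\}\}$ falls by at least $(y/i)\ln2$. This follows from (F2) at level $0$, and from $f(i+1,e)-f(i,e)=\ln(1+e/i)$ above it.

### B. The worst-case resolution limit

Below, $C$ is an absolute constant and $N$ is sufficiently large.

**Theorem 1.** *For every $\bar E\in[N,N^2]$ there is a network with $N$ nodes and at most $\bar E$ edges with the following property. Two of its connected components are equal cliques, each with at least $\bar E^{1/4}/\ln^{17}N$ edges, and every optimal hierarchy puts both inside one block.*

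**Theorem 2.** *Consider any network containing two disjoint sets of $n$ nodes, each spanning $m\ge3n$ edges and having no edges to its complement. If*

$$m\ge C\min(N^{1/2},E^{1/3})\ln^5N,$$

*then no optimal hierarchy puts both sets inside one block.*

With $\bar E=N^2$, these theorems fix the worst-case threshold at $N^{1/2}$ up to logarithms. Both come from an analysis of the depth, whose range is as follows.

**Theorem 3.** *(a) Every optimal hierarchy has depth at most $C\min(N^{1/2},E^{1/3})\ln^4N$.*

*(b) For every $\bar E\in[N,N^{3/2}]$ there is a network with $N$ nodes and at most $\bar E$ edges whose optimal hierarchies all have depth at least $\bar E^{1/3}/\ln^{17}N$.*

## III. Upper bounds

### A. Depth of the optimal hierarchy

We prove Theorem 3(a) by shortening any stretch of levels in which few groups merge. Take levels $a<a'$ of an optimal hierarchy with $\beta=B_a\ge4$ and $B_{a'}\ge\beta-\sqrt\beta$. Call a level-$a$ group *active* if it merges with another by level $a'$. There are at most $2\sqrt\beta$ active groups. They are the leaves of a forest whose internal vertices are the groups with at least two children at levels $a+1,\dots,a'$.

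Within these levels, cells between inactive groups cost nothing. Cells with exactly one inactive side cost

$$
\sum_{s\text{ inactive}}\ \sum_{V\text{ internal}}f(n_V,e_{\{V,s\}}).\tag{1}
$$

This depends on the forest, but not on the levels at which its vertices are placed. Appendix A shows that contracting internal edges reduces the height of the forest to $h=O(\ln^4N)$ without increasing Eq. (1).

Replace the stretch by the $h$ levels of the contracted forest. The cells with two active sides now cost at most $4\beta\ln(1+E)$, because their values of $M_c-1$ sum to at most the number of such cells at level $a$. Optimality and (F3) give

$$(a'-a)\ln\lceil\beta/2\rceil!\le3h\beta\ln\beta+4\beta\ln(1+E),$$

so $a'-a=O(\ln^4N)$. Hence $\sqrt{B_l}$ falls by at least $1/2$ every $O(\ln^4N)$ levels. For any $\beta\ge4$, only $O(\sqrt\beta\ln^4N)$ levels therefore have $B_l\le\beta$. The choice $\beta=N$ gives the first bound.

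For the second, replacing all upper levels by a single group would cost at most $2E\ln N$. Each upper level with $B_l>\beta$ costs at least $(\beta-1)\ln2$, so there are $O(E\ln N/\beta)$ of them. Taking $\beta=E^{2/3}+4$ completes the proof. (If $E=0$, a single block is optimal.) ∎

### B. Two isolated modules

To prove Theorem 2, suppose that both sets lie in a block with $\theta n$ nodes, where $\theta\ge2$. Make them two new blocks, and carry each alone to a new root.

The old block contained $n(2\theta n-2n-1)\ge2\theta\binom n2$ node pairs meeting the two sets. By (F1) and (F2), $\mathcal S$ falls by at least $2m\ln\theta$. The multinomial term of $\mathcal L_0$ rises by at most $2n(1+\ln\theta)$. Since $m\ge3n$, the net saving is at least $m/4$.

All other terms rise by $O((L+1)\ln N)$ in total. Optimality thus requires

$$m=O((L+1)\ln N),\tag{2}$$

and Theorem 3(a) finishes the proof. ∎

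## IV. Networks with deep hierarchies

Suppose that a node $r$ is adjacent to a whole team of nodes. These edges are cheapest to describe if the team merges before $r$ merges with anything else. We build a network from long chains of such preferences.

### A. Construction

Fix the constants $t=\lceil \exp(20)\rceil$ and $\epsilon=1/(100t)$. For a large integer $k$, set

$$
\lambda=\lceil\ln k\rceil,\quad\delta=\lambda^{-4},\quad p=\lambda^9,\quad q=k\lambda^{14},\quad b=pq,\quad\sigma=k^2pb\lambda .
$$

Asymptotic notation refers to $k\to\infty$. We will always have $N\le k^5$, so $\ln N=O(\lambda)$.

There are $k+1$ *batches* of $b$ nodes, each divided into $p$ *teams* of $q$ nodes. The first $k$ batches form the *core*. Let $\mathcal D$ be a nonempty digraph on the batches, with arcs $i\to j$ only for $i>j$. For each arc, every node of batch $i$ independently chooses each team of batch $j$ with probability $\rho_i$, and is joined to all its members. Here $\rho_i=1/2$ for $i\le k$, and $\rho_{k+1}=\epsilon$.

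Let $\Delta$ be $b$ times the maximum total degree of $\mathcal D$. We add $200\Delta$ nodes called *tags*, in $p$ equal classes. Every batch node independently chooses each class with probability $1/2$ and is joined to all its members. The tags make it expensive for a batch node to share a block.

By Appendix B, we may fix an outcome with these properties.

**(R1)** For any two batch nodes, at least $p/8$ tag classes are chosen by the first and not by the second. Every tag has at least $0.4b$ neighbors in each batch.

**(R2)** For each arc $i\to j$, every node of either batch has between $0.8\rho_ib$ and $1.2\rho_ib$ neighbors in the other. Two nodes of batch $k+1$ have at most $2\epsilon^2b$ common neighbors in each batch.

**(R3)** Let $i\to j$ be an arc, and let $A$ and $A'$ be sets of $\delta b$ nodes in batches $i$ and $j$. Assign to each $r\in A$ a partner $\phi(r)$, which is either another node or a symbol $\emptyset$ with no neighbors. Then for at least $\epsilon\delta^2b^2/12$ pairs $(r,s)\in A\times A'$, the node $s$ is adjacent to exactly one of $r$ and $\phi(r)$.

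Our networks keep a subset $T$ of batch $k+1$, and add a set $Y$ of nodes with no edges to the core or the tags. The set $Y$ consists either of isolated nodes or of the two sets $Z,X$ defined in Sec. V. Let $E_0$ be the number of edges between batch nodes.

### B. The cost of a description

**Lemma 1.** *These networks satisfy $\min_H\Sigma\le E_0\ln4+O(\sigma)$.*

*Proof.* Take as blocks the single batch nodes, the tag classes, and $Y$ (or $Z$ and $X$). At level $i\le k+1$, merge each team of batch $i$ into a group. At level $k+2$, merge everything.

A cell between a team that is being merged and a node of a later batch that chose it costs $f(q,q)\le q\ln4$. These cells contribute at most $E_0\ln4$. The other nonempty cells of size greater than one at levels $1,\dots,k+1$ number $O(k^2p^2)$, and each has size at most $q$. They contribute $O(\sigma)$.

The top cell costs $O(k^2p^2\lambda)$, and the partitions cost $O(k^2b\lambda)$. Every level-$0$ cell is full or empty, except those containing the $O(k)$ edges incident to $X$. So $\mathcal S=O(k\lambda)$. ∎

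For the converse, let $g(x)=(1+x)\ln(1+x)-x\ln x$ be the entropy of a geometric variable with mean $x$. It is increasing and strictly concave, with $g(1)=\ln4$. Define the total Jensen gap

$$
J=\sum_{c\text{ at levels}\ge1}\Big[M_c\,g(e_c/M_c)-\sum_{c'\text{ child of }c}g(e_{c'})\Big].
$$

Every bracket is nonnegative. Call a batch node *mixed* if its block contains another node, and let $\mu$ be the number of mixed nodes. Let $K_0$ count the nonempty level-$0$ cells that are not a pair of unmixed batch nodes. Let $K_1$ count the nonempty upper cells of size at least two.

**Lemma 2.** *Every hierarchy satisfies*

$$\Sigma\ge E_0\ln4-g(E)+\Omega(\mathcal S+\Delta\mu+K_0+K_1+J).$$

*In an optimal hierarchy, each of these five terms is therefore $O(\sigma)$.*

*Proof.* Put $\psi(M,e)=f(M,e)-Mg(e/M)+g(e)$. Then $\psi(1,e)=0$, and

$$\partial_M\psi=\sum_{j=0}^{e-1}\Big[\frac1{M+j}-\ln\Big(1+\frac1{M+j}\Big)\Big].$$

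Each summand is positive. So $\psi\ge0$, and $\psi\ge\psi(2,1)=\ln(32/27)$ whenever $M\ge2$ and $e\ge1$. Summing over the upper cells and telescoping,

$$\mathcal U\ge\sum_{c\text{ at level }0}g(e_c)-g(E)+J+K_1\ln\tfrac{32}{27}.$$

The first sum is at least $(E_0-\Delta\mu+K_0)\ln4$. It suffices to show that $\mathcal S\ge3\Delta\mu\ln4$.

Let $a_{Ru}$ and $\bar a_{Ru}$ count the neighbors and non-neighbors of a node $u$ in $R\setminus\{u\}$. For any graph and any partition into blocks,

$$
\mathcal S\ge\frac14\sum_{R,u}\ln\binom{a_{Ru}+\bar a_{Ru}}{a_{Ru}}\ge\frac{\ln2}4\sum_{R,u}\min(a_{Ru},\bar a_{Ru}).\tag{3}
$$

For off-diagonal cells this is superadditivity. For diagonal cells with $0<e<M$, we also use $\binom{2M}{2e}\le(M+1)\binom Me^2\le\binom Me^4$.

Order each block cyclically. By (R1), each mixed node has at least $24\Delta$ neighboring tags that are neither equal nor adjacent to its successor. Within a block $R$, a tag $u$ arises in this way at most $\min(a_{Ru},\bar a_{Ru})$ times. Equation (3) gives the required bound. ∎

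### C. The order of the merges

For a batch node $r$, let $\tau(r)$ be the first level at which its group is not $\{r\}$. A batch is *clean* if at most $\delta b$ of its nodes are mixed or omitted.

Sort the unmixed nodes of a clean batch $i$ by $\tau$. Let $\tau_i^-$ be the largest value among the first $\delta b$, and $\tau_i^+\ge\tau_i^-$ the smallest among the last $\delta b$. An arc $i\to j$ between clean batches is *bad* if $\tau_i^-\le\tau_j^+$.

**Lemma 3.** *An optimal hierarchy has $o(\delta k)$ bad arcs and $o(\delta k)$ unclean core batches.*

*Proof.* By Lemma 2, there are $O(\sigma/(\delta b^2))=o(\delta k)$ unclean core batches.

For an unmixed $r$, consider its group at level $\tau(r)$. If that group has several single-node children, order them cyclically and let $\phi(r)$ be the successor of $r$. Otherwise put $\phi(r)=\emptyset$, and choose another child $R(r)$, which has at least two nodes.

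We count pairs $(r,s)$ of distinct unmixed batch nodes for which $\tau(r)\le\tau(s)$ and $s$ is adjacent to exactly one of $r$ and $\phi(r)$. At level $\tau(r)-1$, the cell $\{r,s\}$ has a sibling $\{\phi(r),s\}$ or $\{R(r),s\}$. One of these two cells has weight $1$. Let $y$ be the weight of the other.

Suppose that $y\ne1$. Then $2g(\frac{1+y}2)-g(1)-g(y)$ is bounded below by a positive constant, since it is positive at $y=0$ and $y=2$ and increases for $y>1$. Each cell occurs in at most four of these sibling pairs, so a seventh of them can be chosen disjoint. By Jensen's inequality, the gaps of disjoint sibling pairs sum to at most $J$. There are thus $O(\sigma)$ pairs of this kind.

Suppose that $y=1$. Then $\phi(r)=\emptyset$, and $\{R(r),s\}$ contains one edge and at least two node pairs. Following that edge downwards, we find a cell of weight $1$ and size at least two. It either counts towards $K_1$ or contributes at least $\ln2$ to $\mathcal S$.

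This cell determines $(r,s)$. Its single-node side is $s$. If it arose from both $r$ and $r'\ne r$, then $R(r)$ and $R(r')$ would be nested and at different levels. The higher one, say $R(r')$, would also contain $r$, and so would have two edges to $s$, which is impossible. There are thus $O(\sigma)$ pairs of this kind too.

By (R3), each bad arc supplies $\Omega(\delta^2b^2)$ counted pairs. (A partner in $Y$ acts as $\emptyset$ there.) The number of bad arcs is therefore $O(\sigma/(\delta^2b^2))=O(\delta k/\lambda)$. ∎

**Proof of Theorem 3(b).** We use the following theorem [10]. There are constants $c_1,c_2$ such that, for all large $n$, some acyclic digraph with at most $c_1n$ vertices and $c_2n\ln n$ arcs retains a directed path of length $n$ after the deletion of any $n$ vertices.

Place such a digraph on the core batches in topological order, with $n=\lfloor k/c_1\rfloor$. At most $n/2$ vertices have degree above $4c_2\ln n$. Remove their arcs to obtain $\mathcal D$. Then $\Delta=O(b\lambda)$, and a path of length $n$ survives the deletion of any $n/2$ vertices of $\mathcal D$.

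Keep all of batch $k+1$, and set $k=\lfloor\bar E^{1/3}/\ln^{16}N\rfloor$. The network has $O(k^3\lambda^{47})\le\bar E$ edges and $O(k^2\lambda^{23})\le N$ nodes. Fill it up to $N$ nodes with isolated nodes $Y$.

Given an optimal hierarchy, delete from $\mathcal D$ the unclean batches and the tails of bad arcs. By Lemma 3, a path of length $n$ remains. Along it $\tau^-$ strictly decreases, so the depth is $\Omega(k)$, which exceeds $\bar E^{1/3}/\ln^{17}N$. ∎

## V. The merging of isolated cliques

Depth alone does not prove Theorem 1, since the cliques might cheaply join an existing branch. We now add a part of the network whose block can absorb them cheaply, and rule out every alternative.

Let $\mathcal D$ contain all arcs $i\to j$ with $i>j$. Set $k=\lfloor\bar E^{1/4}/\ln^{47/4}N\rfloor$ and

$$
Q=kb=\Delta,\quad d=\epsilon Q,\quad z=Q/\lambda^2,\quad\Gamma=Q/\lambda^3,\quad
\ell=\lfloor k/\lambda\rfloor,\quad D=\lfloor k/\lambda^3\rfloor .
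$$

Given $T$ and a set $P\subseteq T$ of $D$ *ports*, define $Y=Z\cup X$ as follows.

- $Z$ is a clique of $z$ nodes, each joined to every port.
- $X$ contains $D$ leaves, one attached to each port. It also contains the two isolated cliques, each with $m\in[k/(2\lambda^5),k/\lambda^5]$ edges, and enough isolated nodes to bring the total to $N$.

There are $O(Q^2)\le\bar E$ edges and $O(Q)=o(N)$ nodes outside $X$. Moreover $m\ge\bar E^{1/4}/\ln^{17}N$.

**Choice of the network.** We choose $(T,P)$ to minimize

$$\min_H\Sigma-4d|T|.\tag{4}$$

This choice discards nodes of batch $k+1$ that would be expensive to describe. Let $H$ be any optimal hierarchy of the resulting network. We show that $X$ is a single block, which proves Theorem 1.

### A. Most nodes wait

By Lemmas 1 and 2, $\min_H\Sigma=E_0\ln4\pm O(\sigma)$ for every $(T,P)$. By (R2), a node of batch $k+1$ contributes less than $2d$ to $E_0\ln4$. Comparison with the full batch in Eq. (4) gives $b-|T|=O(\sigma/Q)$. Also $\mu=O(\sigma/Q)$, and $\sigma/Q=o(\delta b)$. Every batch is therefore clean.

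Call a core batch *regular* if no bad arc points to it. All but $o(\delta k)$ core batches are regular, and $\tau^-$ strictly increases along the regular ones. So the set $I$ of core nodes with $\tau>\ell$ omits only $o(Q)$ core nodes. By (R1) and (R2):

- Every core node or tag has at least $Q/4$ neighbors in $I$.
- Every node of $T$ has between $d/2$ and $2d$ neighbors in $I$.
- Two nodes of $T$ have at most $2\epsilon d$ common neighbors in $I$.

Put $l^*=\tau^-_{k+1}$. It exceeds $\tau_j^+$ for every regular $j$, and in particular $l^*>\ell$.

*At level $l^*-1$, only $O(\delta Q)$ groups are not contained in $Y$.* To see this, note first that $O(\delta Q)$ core nodes are still alone, at most $b$ groups meet $T$, and at most $\mu$ contain a mixed node. A block containing a tag has at least $Q/4$ nonempty cells with $I$, so $O(K_0/Q)$ groups contain tags.

Each remaining group contains an unmixed core node with $\tau<l^*$. Choose one from each. An edge between two chosen nodes lies in a cell counted by $K_1$, at the level where the first of them merges. Different edges give different cells, so the chosen nodes span $O(\sigma)$ edges.

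If there were more than $3\delta Q$ chosen nodes, at least $2\delta k$ batches would contain $\delta b$ of them each. By (R3) they would span $\Omega(\delta^4Q^2)\gg\sigma$ edges. This proves the claim.

### B. The added nodes stay apart

Let $H^-$ be $H$ with $Y$ deleted. Choose as new ports $D$ nodes of $T$ with $\tau\ge l^*$. Form $H'$ by adding $Z$ and $X$ to $H^-$ as two blocks, merging them at level $1$, and carrying $Y$ alone to a new root.

The new cells below level $l^*$ cost $O(D\lambda)$. The others cost $O(\delta Q\lambda)=O(\Gamma)$, by the claim above and (F1). The upper partitions cost an extra $O(L\lambda)=o(\Gamma)$, by Theorem 3(a).

Let a block $R$ of $H$ have $z_R$ nodes in $Z$, $x_R$ nodes in $X$ and $h_R$ others. Define

$$\alpha=\sum_R\min(h_R,z_R+x_R),\qquad\beta=\sum_R\min(z_R,x_R).$$

Let $\chi=1$ if some block contains both a port and a non-port outside $Y$, and $\chi=0$ otherwise. From $H$ to $H'$, the term $\mathcal L_0$ rises by at most

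$$(\alpha+\beta)\ln N-\ln\frac{z!}{\prod_Rz_R!}+O(\lambda).$$

On the other hand, $\mathcal S(H)-\mathcal S(H^-)$ obeys three lower bounds.

1. It is $\Omega(d\alpha)$. Apply (F2) to the cells between $R$ and $I$, whose weights sum to at least $h_Rd/2$.
2. It is $\Omega(z\beta)$. Use superadditivity, and apply Eq. (3) to the graph induced on $Y$, summing over $u\in Z$.
3. It is at least $z\chi\ln2$. With the port and the non-port, each node of $Z$ forms one edge and one non-edge in the same cell.

The set $T$ is unchanged, so the minimality of Eq. (4) gives

$$\Omega(d\alpha+z\beta+z\chi)+\ln\frac{z!}{\prod_Rz_R!}+\mathcal U(H)-\mathcal U(H^-)\le O(\Gamma).$$

Since $\Gamma=o(z)$, we conclude that

$$
\alpha=\beta=\chi=0,\qquad\ln\frac{z!}{\prod_Rz_R!}=O(\Gamma),\qquad\mathcal U(H)-\mathcal U(H^-)=O(\Gamma).\tag{5}
$$

We also have $\Sigma(H')\le\Sigma(H)+O(\Gamma)$.

*No group at a level at most $\ell$ meets both $Y$ and its complement.* A lowest such group would lie above level $0$, and each of its children would be inside $Y$ or outside it. By (F4), summed over $s\in I$, deleting $Y$ would lower $\mathcal U$ by at least $(d/2)\ln2$. This contradicts Eq. (5).

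*The set $Z$ is a block.* By Eq. (5), some block $Z_0\subseteq Z$ has more than $z/2$ nodes, since otherwise the multinomial coefficient would be at least $2^{z/4}$. Suppose that $z'>0$ nodes of $Z$ lie elsewhere. Delete them and then add them to $Z_0$.

The level-$0$ cells of $Z$ remain full or empty, because $\chi=0$. The term $\mathcal L_0$ falls by at least $z'\ln2$. After the deletion, the weights of the cells of $Z_0$ account for $O(\Gamma)$ of $\mathcal U$, by Eq. (5). The addition multiplies these weights by $1+O(z'/z)$. Since $\mathcal U$ is increasing and concave in the weights, it rises by $O(z'\Gamma/z)=o(z')$. This contradicts optimality.

### C. The ports stay in small groups

*Every group at a level at most $\ell$ that meets $T$ is contained in $T$ and has fewer than $t$ nodes.*

Let $V$ be a lowest counterexample. Its children that meet $T$ have the stated property. Let them contain $u$ nodes in total. The group $V$ is also present in $H'$, and none of these $u$ nodes is a new port. We show that deleting them from $H'$ saves at least $5du$.

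Suppose that $u<t$. Then $V$ has other children, made of core nodes and tags. Each has at least $Q/4-2td\ge Q/5$ neighbors in $I$ that are adjacent to none of the $u$ nodes. By (F4), the saving is at least $(Q/5)\ln2>5dt$.

Suppose that $u\ge t$. Divide the children meeting $T$ into parts containing between $t$ and $3t$ nodes. Each node $v$ has at least $d/2-6t\epsilon d\ge d/4$ neighbors $s\in I$ that it shares with no other node of its part.

Let $\pi_v$ be the probability of reaching $v$ by picking a uniform child in its part and then repeatedly descending to a uniform child. For each such $s$, the deleted cells containing the edge $vs$ have weight $1$, so each costs the logarithm of its size. By superadditivity, the part's share of the cell $\{V,\{s\}\}$ is at least the logarithm of its number of children. Together these amount to $\ln(1/\pi_v)$.

The $\pi_v$ sum to one over a part, so the average of $\ln(1/\pi_v)$ is at least $\ln t\ge20$. The saving is again at least $5du$.

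Now put the $u$ nodes into $X$ as isolated nodes, at a cost of $O(u\lambda+\Gamma)$. Altogether, Eq. (4) changes by at most $4du-5du+O(u\lambda+\Gamma)<0$, a contradiction.

In particular, at every level up to $\ell$, the ports occupy at least $D/t$ groups, each with fewer than $t$ nodes.

### D. The cliques are absorbed

*At level $\ell$, the set $Y$ is a single group.* Otherwise some level-$\ell$ group lies inside $X$. Deleting $X$ then lowers each of $\mathcal L_1,\dots,\mathcal L_\ell$ by at least $\ln2$. Restore $X$ as one block that merges with $Z$ at level $1$.

Compared with $H$, the term $\mathcal L_0$ does not rise. The new terms of $\mathcal S$ and $\mathcal L_1$ cost $O(D\lambda)$. So does enlarging the at most $D+1$ nonempty level-$1$ cells of $Z$, which have bounded size. In every upper cell, the edges of $X$ add at most a fraction $1/z$ of the weight contributed by $Z$. By concavity and Eq. (5), this costs $o(1)$. The total, $O(D\lambda)=o(\ell)$, is less than the saving, a contradiction.

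*The set $X$ is a single block.* Suppose not, and let $a\le\ell$ be the first level at which the group of $Z$ grows. Make $X$ a single group at levels below $a$, and $Y$ a single group at levels $a,\dots,\ell$. The new shape can be obtained by deleting all blocks of $X$ except one that joins $Z$ at level $a$. So no $\mathcal L_l$ with $l\ge1$ rises.

Next consider $\mathcal U$. Below level $a$ it does not rise, by monotonicity and subadditivity. At levels $a,\dots,\ell$, compare each new cell of $Y$ with the corresponding old cell of the group containing $Z$. Its size is no larger, and is at most $2t$ if the cell is nonempty. Its weight is larger by a factor of at most $1+1/z$. The added weights thus cost $O(\ell D/z)=o(1)$. Above level $\ell$ nothing changes.

At one level there is a strict saving:

- If $X$ was a single group at level $a-1$, then at some level between $1$ and $a-1$ it was a group with at least two children. It now has one.
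- Otherwise, the group of $Z$ had at least three children at level $a$, or at least two at a later level up to $\ell$. It now has two or one, respectively.

In both cases, at least $D/t$ nonempty cells shrink by a factor of at least $3/2$. By (F2), $\mathcal U$ falls by at least $(D/t)\ln(3/2)-o(1)$.

It remains to compare level $0$. Put $x=|X|$. Let $R$ range over the old blocks of $X$, containing $a_R$ leaves each, and let $S$ range over the blocks of ports. Since $\chi=0$, we have $\sum_Re_{RS}=n_S$. Using $\binom{n_Rn_S}{e}\ge\binom{n_R}en_S^e$, we get

$$
\frac{x!}{\prod_Rn_R!}\prod_{R,S}\binom{n_Rn_S}{e_{RS}}
\ge\frac{x!}{\prod_R(n_R-a_R)!}\prod_S\frac{n_S^{n_S}}{\prod_Re_{RS}!}
\ge\frac{x!}{(x-D)!}\prod_S\frac{n_S^{n_S}}{n_S!}.
$$

The logarithm of the left side is the old cost of subdividing $X$ and placing the leaf edges. The new cost of those edges is the logarithm of

$$\prod_S\binom{xn_S}{n_S}\le x^D\prod_S\frac{n_S^{n_S}}{n_S!}.$$

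The clique edges now cost at most $4m\ln N$. Level $0$ therefore rises by at most $D^2/x+4m\ln N=o(D)$. This is less than the saving in $\mathcal U$, which contradicts optimality and proves Theorem 1. ∎

## VI. Discussion

For two isolated modules, the worst-case resolution of the nested model is $N^{1/2}$ edges up to logarithms, so no analysis can give a logarithmic guarantee for an arbitrary remaining network. The merging occurs at the global minimum, and a better optimizer cannot remove it. Equation (2) also shows when it cannot occur: if the optimal hierarchy has logarithmic depth, the threshold is $O(\ln^2N)$. Our results do not contradict the $N/\ln N$ scaling for planted partitions [5].

The examples are adversarial and asymptotic, with large constants, and the sparse ones are padded with isolated nodes. We do not claim that this mechanism explains the empirical findings of Ref. [8].

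Two questions remain open. In terms of $E$, the exponent of the depth is exactly $1/3$, but we have only placed that of the resolution between $1/4$ and $1/3$. Also, Theorem 3(a) never modifies level $0$ and so holds with degree correction, but we have not extended the other results to that variant or to the priors of Ref. [6].

## Appendix A: Rebalancing a forest

Write $F(u,W)=f(u+1,W)=\sum_{j=1}^W\ln(1+u/j)$. Contract edges between internal vertices as long as this does not increase Eq. (1). We bound the height of the final forest.

Let $V_1,V_2,\dots$ be a descending path of internal vertices. Put $u_i=n_{V_i}-1\in[1,N]$ and $W_{is}=e_{\{V_i,s\}}$, which is nonincreasing in $i$. Call step $i$ *ordinary* if $u_{i+1}\le2u_i$. There is an ordinary step among any $\lceil\log_2N\rceil+1$ consecutive steps.

Fix an ordinary step, and write $u=u_i$ and $v=u_{i+1}$. Contracting it would increase the cost, so

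$$
\sum_s[F(v,W_{is})-F(v,W_{i+1,s})]>\sum_s[F(u,W_{is})+F(v,W_{is})-F(u+v,W_{is})].\tag{6}
$$

Each term on the right equals

$$\sum_{j=1}^{W_{is}}\ln\Big(1+\frac{uv}{j(j+u+v)}\Big)\ge\min(W_{is},v)\ln\tfrac65,$$

because the fraction is at least $1/5$ when $j\le v\le2u$.

Let $\hat v$ be the power of two in $[v,2v)$, and define $\Phi_i(\hat v)=\sum_sF(\hat v,W_{is})$. The left side of Eq. (6) does not decrease when $v$ is replaced by $\hat v$. Also $F(\hat v,W)\le2\min(W,v)\ln(2N+E)$. Hence

$$\Phi_i(\hat v)-\Phi_{i+1}(\hat v)>c\,\Phi_i(\hat v)/\ln N$$

for an absolute constant $c>0$.

For fixed $\hat v$, the sequence $\Phi_i(\hat v)$ is nonincreasing, and its nonzero values lie between $\ln2$ and $N^{O(1)}$. So each of the $O(\ln N)$ values of $\hat v$ occurs at $O(\ln^2N)$ ordinary steps. The path therefore has length $O(\ln^4N)$. ∎

## Appendix B: Properties of the random construction

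Each of the polynomially many conditions in (R1) and (R2) concerns a binomial variable with at least $p=\lambda^9$ trials and constant success probability. By the Chernoff bound, all hold with probability tending to one.

For (R3), fix the arc, the sets $A,A'$ and the map $\phi$. The graph of a map without fixed points is three-colorable. So some $A_0\subseteq A$ with $|A_0|\ge\delta b/3$ satisfies $\phi(A_0)\cap A_0=\emptyset$. Condition on the choices of all nodes outside $A_0$. This fixes the adjacency between $\phi(A_0)$ and $A'$.

For $r\in A_0$ and a team $\gamma$ of batch $j$, one of the two possible decisions of $r$ produces at least $|A'\cap\gamma|/2$ of the required pairs. Each decision has probability at least $\epsilon$. The number of pairs with $r\in A_0$ is thus a sum of independent variables in $[0,q]$, with mean at least $\epsilon\delta^2b^2/6$. It falls below $\epsilon\delta^2b^2/12$ with probability at most

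$$\exp\big(-\epsilon\delta^2b^2/(48q)\big)=\exp(-\epsilon\lambda b/48).$$

The arc, the sets and the map can be chosen in $\exp(O(b+\delta b\lambda))=\exp(O(b))$ ways. A union bound completes the proof. ∎
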